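# The Limits of Learning Low-Rank Data from Fewer Attributes than the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who sees only $k$ of the $d$ attributes of each training example cannot, in general, minimize the absolute loss or the hinge loss to arbitrary precision. The obstacle disappears if the data lie in a subspace of dimension $r\le k$. We determine what low rank is worth when $r>k$. For every subspace, the limit on the precision lies between $\Omega(1/(rt))$ and $O(1/t)$, where $t$ is the least degree of a polynomial that vanishes on all observable directions. For a random subspace with $2k\le r\le\sqrt d$, the limit is, up to absolute constants,

$$\frac{1}{r\,\big((d/k)^{k/(r-k)}-1\big)},$$

and no subspace of the same dimension does better. Thus, at fixed rank and fixed budget, enlarging the pool of attributes drives the error to zero. This happens for all subspaces in general position exactly when the budget is at least half the rank.

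## 1 Introduction

A clinic may have thousands of tests at its disposal and be allowed to run only two or three on any one patient. The outcomes of these tests are often driven by a few underlying quantities, so that the complete records, if they could be collected, would lie in a low-dimensional subspace. One may hope that this redundancy makes up for the tests that are not run.

The Limited Attribute Observation (LAO) model of Ben-David and Dichterman [2] formalizes the restriction: the learner may read $k$ of the $d$ attributes of each training example. For linear regression with the squared loss, two attributes suffice for arbitrary precision [4, 10]. Bullins, Hazan and Koren [3] showed that one does not, and that for the absolute and hinge losses even $d-1$ attributes leave an error that no amount of data removes. In the Euclidean setting, they bound this *precision limit* for the absolute loss between $\Omega(d^{-2})$ and $O(\sqrt{1-k/d})$.

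They also point out that the positive results of Hazan, Livni and Mansour [11] escape their lower bounds by assuming low rank. However, [11] further assumes that the observed attributes determine the whole example. This forces $k$ to be at least the rank $r$, and so neither paper answers the following question:

*How much does low rank help when the number of observed attributes is smaller than the rank?*

Here no example can be completed, even if the subspace is known. We show that the precision limit is then always positive, and that it is governed by one algebraic invariant. Consider the linear functions on the subspace that can be evaluated from $k$ attributes, and let $t$ be the least degree of a nonzero polynomial that vanishes on all of them. The limit is $1/t$, up to a factor of order $r$.

For typical subspaces we find the limit up to absolute constants. If $2k\le r\le\sqrt d$, there are two regimes. When $r$ is at least of order $k\log(d/k)$, the limit is $\Theta(1/(k\log(d/k)))$, whatever the rank. Below this threshold it is $\Theta\big(\frac1r(k/d)^{k/(r-k)}\big)$. In contrast, the upper bound of [3] worsens as $d$ grows, and approximating the loss by a polynomial of degree $k$ gives an error of order $1/k$ for all $d$ and $r$. We know of no earlier bound on the precision limit that reflects the rank when $k<r$.

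The closest earlier results concern tomography and ridge functions. That vanishing polynomials decide whether projections determine a compactly supported measure is classical [5, 15]. In the plane, Logan [16] showed that $n$ projections resolve frequencies up to about $n$, and Khalfin and Klebanov [13] bounded the distance between smoothed measures with common projections. Maiorov [17], for $k=1$, and Geuchen et al. [8] proved that sums of $N$ functions of $k$ linear forms approximate Lipschitz functions on a ball of $\mathbb R^r$ at the rate $N^{-1/(r-k)}$.

With $N=\binom dk$ this rate suggests our exponent, but it implies neither of our bounds. Its lower bound concerns a worst-case Lipschitz function, whereas the loss of a linear predictor is itself a function of one linear form. Its upper bound chooses $N$ subspaces freely, whereas ours are all spanned by the same $d$ vectors. Its constants also depend on the dimension.

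Our hard distributions are close to a one-dimensional profile times a wide Gaussian, a shape familiar from statistical query lower bounds [6]. Kou, Wang and Meka [14] recently used this shape, and polynomial surrogate losses, to find the sample complexity of learning halfspaces under random erasures. Their two observation laws are exponentially close. A precision limit requires them to be identical, with bounded support, and achieving this for an arbitrary subspace is our main technical step.

## 2 Setup and Statement of Results

Throughout, $\|\cdot\|$ is the Euclidean norm, a *form* is a homogeneous polynomial, and $C$ denotes an absolute constant whose value may change between occurrences.

Let $V\subseteq\mathbb R^d$ be a subspace of dimension $r$. Let $\mathcal P(V)$ be the set of distributions of pairs $(x,y)$ with $x\in V$ and $\|x\|\le1$, where $y\in[-1,1]$ for regression and $y\in\{\pm1\}$ for classification. The risk of a predictor $w$ is $L_{\mathcal D}(w)=\mathbb E\,\ell(w^\top x,y)$. Here $\ell(a,y)$ is the squared loss $\frac12(a-y)^2$, the absolute loss $|a-y|$, or the hinge loss $\max\{0,1-ya\}$. Predictors satisfy $\|w\|\le2$. (With radius $1$ the hinge loss would be linear in $w$.) The excess risk is

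$$\Delta_{\mathcal D}(w)=L_{\mathcal D}(w)-\min_{\|w^*\|\le2}L_{\mathcal D}(w^*).$$

A learner receives $m$ independent examples. It sees the label and at most $k$ adaptively chosen attributes of each, and returns a predictor $\hat w$. The *precision limit* of $V$ is

$$\varepsilon_k(V)=\lim_{m\to\infty}\ \inf_{\text{learner}}\ \sup_{\mathcal D\in\mathcal P(V)}\mathbb E\,\Delta_{\mathcal D}(\hat w).$$

The learner may know $V$, although our algorithm does not need to when $k\ge2$. Clearly $\varepsilon_k(V')\le\varepsilon_k(V)$ if $V'\subseteq V$.

Let $a_i$ be the orthogonal projection of the $i$th standard basis vector onto $V$, so that $x_i=a_i^\top x$ for $x\in V$. The set of *observable directions* is

$$E=\bigcup_{|S|=k}\operatorname{span}\{a_i:i\in S\}\subseteq V.$$

The *blind degree* $t=t_k(V)$ is the least degree of a nonzero polynomial on $V$ that vanishes on $E$. Since $E$ is a cone, this polynomial can be taken to be a form.

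We always assume $1\le k<r$, so $t$ is finite. Moreover $t>k$. Indeed, if $q$ has degree at most $k$ and vanishes on $E$, then $q(\sum_i\lambda_ia_i)$ vanishes for all $k$-sparse $\lambda$. Each of its monomials has at most $k$ variables, so $q=0$.

The words "random" and "almost every" refer to the uniform measure on $r$-dimensional subspaces. This is the law of the column space of a $d\times r$ standard Gaussian matrix.

### 2.1 Main Results

We begin with an elementary statement for the squared loss. It says when low rank overcomes the one-attribute lower bound of [3].

**Proposition 1.** *For the squared loss, $\varepsilon_1(V)=0$ if and only if $t_1(V)\ge3$. For almost every $V$, this holds if and only if $d\ge r(r+1)/2$.*

All the remaining results hold for both the absolute loss and the hinge loss. The first applies to every subspace.

**Theorem 2.** *For every $V$ and every $k<r$,*

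$$\frac1{C\,r\,t_k(V)}\ \le\ \varepsilon_k(V)\ \le\ \frac C{t_k(V)}.$$

When $k=r-1$, the set $E$ is a union of hyperplanes, and a polynomial vanishes on it exactly when it is divisible by the product of their equations. This gives the following.

**Corollary 3.** *If the vectors $a_i$ span exactly $N$ distinct hyperplanes of $V$, then $1/(CrN)\le\varepsilon_{r-1}(V)\le C/N$.*

For $V=\mathbb R^d$ we have $N=d$, and recover the $\Omega(d^{-2})$ bound of [3]. For almost every $V$ we have $N=\binom d{r-1}$. The next theorem treats a general budget, and has no loss of a factor $r$ when $k/r$ is bounded away from $1$.

**Theorem 4.** *For every $V$ and every $k<r$,*

$$\varepsilon_k(V)\ \ge\ C^{-\frac r{r-k}}\cdot\frac1r\Big(\frac kd\Big)^{\frac k{r-k}}.$$

*If $k\ln(d/k)\ge2r$, then for almost every $V$,*

$$\varepsilon_k(V)\ \le\ C^{\frac r{r-k}}\cdot\frac1r\Big(\frac kd\Big)^{\frac k{r-k}}.$$

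In particular, for all fixed $k<r$, the limit of almost every subspace is $\Theta(d^{-k/(r-k)})$. For random subspaces we can also handle large ranks, and the two regimes combine into one formula.

**Theorem 5.** *Let $2k\le r\le\sqrt d$. With probability at least $1-1/d$, a random $V$ satisfies*

$$\frac1{C\,\Phi}\le\varepsilon_k(V)\le\frac C\Phi,\qquad\text{where }\ \Phi=r\Big(\big(d/k\big)^{\frac k{r-k}}-1\Big).$$

*The lower bound holds for every $V$ of dimension $r$.*

Finally, say that $V$ is in *general position* if any $r$ of the vectors $a_i$ are linearly independent, that is, if any $r$ attributes determine the example. Whether this assumption can replace randomness depends on the budget.

**Theorem 6.** *If $r/2\le k<r$, then every $V$ in general position satisfies $\varepsilon_k(V)\le Cd^{-1/(r-1)}$. If $k<r/2$, then for every $d\ge r$ some $V$ in general position satisfies $\varepsilon_k(V)\ge1/(Ck^2)$.*

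## 3 Lower Bounds

This section proves the lower bounds in Proposition 1 and in Theorems 2 and 4. We write $\hat\mu(\xi)=\int e^{-i\xi^\top z}\,d\mu(z)$.

Call two distributions *indistinguishable* if they give $(x_S,y)$ the same law whenever $|S|\le k$. Fix the internal randomness of a learner. The event that it reads given attributes and sees values in a given set depends only on those attributes and the labels. So its output has the same law under indistinguishable $\mathcal D_+,\mathcal D_-\in\mathcal P(V)$. As in [3], it follows that

$$\varepsilon_k(V)\ge\tfrac12\min_{\|w\|\le2}\big(\Delta_{\mathcal D_+}(w)+\Delta_{\mathcal D_-}(w)\big).\tag{1}$$

In our constructions $y$ has a fixed law and is independent of $x$. Indistinguishability then means that the Fourier transforms of the two laws of $x$ agree on $E$.

### 3.1 Lower bound for the squared loss

The squared loss shows the basic mechanism: a polynomial that vanishes on $E$, used as a Fourier multiplier, produces a perturbation that the learner cannot see.

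*Proof of Proposition 1.* If $t\ge3$, then $\varepsilon_1(V)=0$ by Lemmas 11 and 12 in Appendix B.

Suppose $t=2$, and identify $V$ with $\mathbb R^r$. There is a symmetric matrix $Q\ne0$ with $a_i^\top Qa_i=0$ for all $i$. Choose a unit vector $v$ with $Qv\ne0$. Let $f$ be the uniform density on the ball of radius $1/2$ about $v/2$, and let $\psi$ be a smooth probability density supported in that ball. For small $\eta>0$, the functions

$$f_\pm=f\pm\eta\sum_{j,l}Q_{jl}\,\partial_j\partial_l\psi$$

are probability densities. Their Fourier transforms differ by a multiple of $\xi^\top Q\xi$, so they agree on $E$.

Both densities have mean $v/2$. Their second moment matrices are $\Sigma\pm2\eta Q$, where $\Sigma=vv^\top/4+\sigma^2I$ for some $\sigma>0$. With the constant label $y=1/2$, the risks are strictly convex and have minimizers $w_\pm=(\Sigma\pm2\eta Q)^{-1}v/4$. As $\eta\to0$, both minimizers tend to $v/(1+4\sigma^2)$. For small $\eta$ they are therefore feasible, and they are distinct, because $w_+=w_-$ would give $Qw_+=0$. Hence the right side of (1) is positive.

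Finally, $t\ge3$ means that the matrices $a_ia_i^\top$ span all symmetric $r\times r$ matrices. This requires $d\ge r(r+1)/2$. In that case it is the nonvanishing of a minor that is not identically zero, so it holds almost surely. $\square$

### 3.2 Lower bounds for the absolute and hinge losses

A sharp bound needs two distributions that are far apart and not merely different. We place most of their mass on opposite sides of a thin slab. The next lemma does this, given a form that vanishes on $E$ and is very flat near some direction.

**Lemma 7.** *There is an absolute positive integer $K$ with the following property. Let $n\ge r$ be an integer, let $v\in V$ be a unit vector, and let $p$ be a form of degree at most $n$ that vanishes on $E$. Suppose that $|p|\le1$ on the unit sphere, and that $p\ge1-K^{-2r}$ at all unit vectors within angle $r/n$ of $v$. Then there are distributions $\mu_+,\mu_-$ on $\{z\in V:\|z\|\le Cn\}$ such that:*

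1. *$\hat\mu_+=\hat\mu_-$ on $E$;*
2. *both are invariant under negating the component of $z$ orthogonal to $v$;*
3. *$\mu_+(v^\top z\ge1)\ge0.9$ and $\mu_-(v^\top z\le-1)\ge0.9$.*

**Lemma 8.** *Under the hypotheses of Lemma 7, $\varepsilon_k(V)\ge1/(Cn)$.*

The two lower bounds follow from two choices of $p$. We use Bernstein's inequality: a trigonometric polynomial of degree $j$ that is bounded by $1$ has derivative bounded by $j$. We also use the majority polynomial $M_j(s)=\Pr[\mathrm{Bin}(2j-1,s)\ge j]$. It has degree $2j-1$ and is divisible by $s^j$. For $s\in[0,1]$,

$$M_j(1-s)=1-M_j(s),\qquad 0\le M_j(s)\le\min\{1,(4s)^j\}.\tag{2}$$

*Proof of the lower bound in Theorem 2.* Let $q$ be a nonzero form of degree $t$ that vanishes on $E$. As in the polynomial approach to plank problems [9], we work at a maximum point. Normalize $q$ so that $|q|\le1$ on the sphere and $q(v)=1$ for some unit vector $v$. At angle $\vartheta$ from $v$, Bernstein's inequality gives $1-q^2\le2t\vartheta$. The form

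$$p(\xi)=\|\xi\|^{2tr}-\big(\|\xi\|^{2t}-q(\xi)^2\big)^r$$

vanishes on $E$. On the sphere it satisfies $0\le p\le1$ and $1-p\le(2t\vartheta)^r$. So Lemma 8 applies with $n=2K^2rt$. $\square$

*Proof of the lower bound in Theorem 4.* We take a flat bump about a random direction and remove its small visible part. Averaging over directions against a fixed low-dimensional space is a standard device in lower bounds for linear approximation (compare [1]).

Let $b$ be a positive integer, chosen below. Define an even polynomial $f$ of degree $2b-2$ by

$$f(\cos\vartheta)=\Big(\frac{\sin b\vartheta}{b\sin\vartheta}\Big)^2.$$

Then $0\le f(\cos\vartheta)\le\min\{1,(b\sin\vartheta)^{-2}\}$, and $1-f(\cos\vartheta)\le2b\vartheta$ by Bernstein's inequality.

Let $\mathcal H$ be the space of forms of degree $4rb$, restricted to the unit sphere of $V$. Give it the inner product of the uniform probability measure. For a unit vector $v$, the function $F_v(\theta)=M_r(f(v^\top\theta))$ belongs to $\mathcal H$ and takes values in $[0,1]$. At angle $\vartheta$ from $v$, (2) gives

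$$1-F_v\le(8b\vartheta)^r,\qquad F_v\le\Big(\frac2{b\sin\vartheta}\Big)^{2r}.$$

For uniform $\theta$, the density of $\sin\vartheta$ is proportional to $s^{r-2}(1-s^2)^{-1/2}$. The second factor is increasing, so $\Pr[\sin\vartheta\le s]\le s^{r-1}$. Therefore

$$I:=\int F_v\ \le\int_0^1\Big(\frac2b\,u^{-1/(2r)}\Big)^{r-1}du\ \le\ 2\Big(\frac2b\Big)^{r-1}.$$

For $1\le j\le r$, the forms of degree $4rb$ in $j$ variables have dimension

$$\binom{4rb+j-1}{j-1}\le b^{j-1}\binom{4r+j-1}{j-1}\le32^rb^{j-1}.$$

Hence $\dim\mathcal H\le32^rb^{r-1}$, and the forms that vanish on $E$ have codimension at most $\binom dk32^rb^{k-1}$ in $\mathcal H$. Let $\Pi$ be the projection onto their orthogonal complement, and let $(g_j)$ be an orthonormal basis of that complement.

By Cauchy–Schwarz, $\langle F_v,g_j\rangle^2\le I\int F_v\,g_j^2$. Averaging over $v$ gives $\mathbb E_v\|\Pi F_v\|_2^2\le I^2\operatorname{rank}\Pi$. Also, the squares of an orthonormal basis of $\mathcal H$ sum to the constant $\dim\mathcal H$, by rotation invariance. Thus $\|g\|_\infty^2\le\dim\mathcal H\cdot\|g\|_2^2$ for all $g\in\mathcal H$. Combining these estimates, some $v$ satisfies

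$$\|\Pi F_v\|_\infty^2\le2^{12r}\binom dk\,b^{k-r}.$$

Put $\delta=K^{-2r}/3$, and let $b$ be the least integer for which the right side is at most $\delta^2$. Since $\binom dk\le(ed/k)^k$,

$$b\le C^{\frac r{r-k}}(d/k)^{\frac k{r-k}}.$$

The form $p=(F_v-\Pi F_v)/(1+\delta)$ vanishes on $E$ and is bounded by $1$ on the sphere. Within angle $1/(24K^2b)$ of $v$ we have $1-F_v\le\delta$, and so $p\ge1-3\delta$. Lemma 8 applies with $n=24K^2rb$. $\square$

We now prove the two lemmas.

*Proof of Lemma 8.* Take $\mu_\pm$ from Lemma 7, supported in a ball of radius $\rho\le Cn$ with $\rho\ge1$. Put $\gamma=1/(6\rho)$ and $x=\frac23v+\gamma z$, where $z\sim\mu_\pm$. Then $\|x\|\le5/6$, and $u=v^\top x$ lies in $[\frac12,\frac56]$. The Fourier transforms of the two laws of $x$ agree on $E$.

For the absolute loss, let $y=1$. By property 2 and Jensen's inequality,

$$L_{\mathcal D_\pm}(w)\ge f_\pm(v^\top w),\qquad\text{where } f_\pm(\beta)=\mathbb E_\pm|\beta u-1|,$$

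with equality when $w$ is a multiple of $v$. Each convex function $f_\pm$ attains its minimum in $[\frac65,2]$, so this minimum is the optimal risk.

Under $\mu_+$ we have $u\ge\frac23+\gamma$ with probability at least $0.9$. On this event, $\beta u>1$ for all $\beta\ge\frac32-\gamma$. So on that half-line the slope of $f_+$ is at least $0.9\cdot\frac12-0.1\cdot\frac56>\frac13$. In the same way, the slope of $f_-$ is at most $-\frac13$ for $\beta\le\frac32+\gamma$.

Thus $\Delta_{\mathcal D_+}(w)\ge\gamma/3$ if $v^\top w\ge\frac32$, and $\Delta_{\mathcal D_-}(w)\ge\gamma/3$ otherwise. By (1), $\varepsilon_k(V)\ge\gamma/6$.

For the hinge loss, let $y$ be independent of $x$, with $\Pr[y=1]=2/3$. The expected loss of a prediction $a$ is

$$\tfrac23\max\{0,1-a\}+\tfrac13\max\{0,1+a\}\ \ge\ \tfrac13|a-1|+\tfrac23,$$

with equality for $a\ge-1$. Equality holds for the optimal predictors found above. So the excess hinge risk is at least one third of the excess absolute risk, and $\varepsilon_k(V)\ge\gamma/18$. $\square$

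*Proof of Lemma 7.* Identify $V$ with $\mathbb R^r$ so that $v$ is the first basis vector, and write $z=(z_1,z')$ and $\xi=(\xi_1,\xi')$. We start from the profile

$$G_0=\mathbf 1_{[1,2]}-\mathbf 1_{[-2,-1]}$$

in $z_1$, times a wide bump in $z'$. We then make the Fourier transform vanish on $E$ by a change that is small in $L^1$. The integer $K\ge8$ is fixed at the end, and until then $C$ does not depend on it.

We use two standard facts. By the Paley–Wiener–Schwartz theorem, an entire function bounded by a polynomial in $\|\zeta\|$ times $e^{R\|\operatorname{Im}\zeta\|}$ is the Fourier transform of a generalized function supported in the ball of radius $R$. Second, if $e$ is supported in $\mathbb R\times B$, then Carlson's inequality states that

$$\|e\|_1^2\le2\pi\operatorname{vol}(B)\,\|e\|_2\,\|z_1e\|_2.\tag{3}$$

It follows from Cauchy–Schwarz with the weight $a^2+z_1^2$, optimized over $a$. In one variable it holds without the volume factor.

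*Step 1: a high-pass filter.* Define

$$g(\omega)=M_n\Big(1-\frac{\sin^2\omega}{\omega^2}\Big),\qquad h(\omega)=\int_1^2g(\lambda\omega)\,d\lambda.$$

The function $h$ is even and entire, and vanishes to order at least $2n$ at $0$. On $\mathbb C$ it is bounded by $e^{8n|\operatorname{Im}\omega|}$ times a constant depending on $n$. For real $\omega$ we have $0\le h\le1$. By (2) and the inequality $1-\sin^2\omega/\omega^2\le\omega^2/3$,

$$h(\omega)\le(3\omega)^{2j},\qquad1-h(\omega)\le(2/\omega)^{2j}\qquad(1\le j\le n).\tag{4}$$

The averaging over $\lambda$ gives a derivative bound that is free of $n$. Differentiating $\omega h(\omega)=\int_\omega^{2\omega}g$ gives $\omega h'(\omega)=2g(2\omega)-g(\omega)-h(\omega)$. Each of $g(2\omega)$, $g(\omega)$ and $h(\omega)$ lies both in $[0,9\omega^2]$ and in $[1-4/\omega^2,1]$. Hence

$$|\omega h'(\omega)|\le18\min\{\omega^2,\omega^{-2}\},\qquad|h'(\omega)|\le18.\tag{5}$$

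*Step 2: the profile.* For a constant $K_0\ge1$, define $G$ by $\hat G(\omega)=h(K_0\omega)\hat G_0(\omega)$. It is real and supported in $|z_1|\le2+8K_0n$.

We have $|\hat G_0(\omega)|\le\min\{2,3|\omega|\}$ and $|\hat G_0'|\le3$. By (4) and (5), both $\hat G-\hat G_0$ and its derivative are bounded by $C\min\{1,(K_0\omega)^{-2}\}$. Their $L^2$ norms are therefore at most $CK_0^{-1/2}$. By Plancherel's theorem and (3), we can fix an absolute $K_0$ such that

$$\|G-G_0\|_1\le\tfrac1{40},\qquad\|G\|_2+\|z_1G\|_2\le C.\tag{6}$$

*Step 3: the bump.* Put $R=K^3n$ and $\sigma=K^2n/\sqrt r$. Let $\varphi_0$ be the density of $N(0,\sigma^2I_{r-1})$, and let $\alpha$ be its value on the sphere of radius $R$. The function $\varphi=\max\{\varphi_0-\alpha,0\}$ is Lipschitz and is supported in the ball $B_R\subset\mathbb R^{r-1}$.

We have $\|\varphi_0\|_2^2=(4\pi\sigma^2)^{-(r-1)/2}$ and $R^2/\sigma^2=K^2r$. From $0\le\varphi_0-\varphi\le\sqrt{\alpha\varphi_0}$ we obtain

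$$\|\varphi_0-\varphi\|_1\le2^{r/2}e^{-K^2r/4},\qquad\|\varphi_0-\varphi\|_2^2\le2^{r/2}e^{-K^2r/2}\,\|\varphi_0\|_2^2.\tag{7}$$

Since $|\hat\varphi_0(\xi')|^2=e^{-\sigma^2\|\xi'\|^2}$ and $\sigma^2(r/(Kn))^2=K^2r$,

$$\int_{\|\xi'\|\ge r/(Kn)}|\hat\varphi_0|^2\le2^{r/2}e^{-K^2r/2}\int|\hat\varphi_0|^2.\tag{8}$$

Finally, $\|\nabla\varphi\|_2^2\le\|\nabla\varphi_0\|_2^2=\frac{r-1}{2\sigma^2}\|\varphi_0\|_2^2$, and the unit ball of $\mathbb R^j$ has volume at most $(2\pi e/j)^{j/2}$. Hence

$$\|\nabla\varphi\|_2\le\frac r{K^2n}\|\varphi_0\|_2,\qquad\operatorname{vol}(B_{2R})\,\|\varphi_0\|_2^2\le(4K)^{r-1}.\tag{9}$$

*Step 4: the multiplier.* Let

$$P(\xi)=p(\xi_1,\xi')\,p(\xi_1,-\xi')\,\|\xi\|^{2(n-\deg p)},\qquad H(\xi)=P(\xi)\,\frac{h(K^2\|\xi\|)}{\|\xi\|^{2n}}.$$

The form $P$ has degree $2n$, vanishes on $E$, and is even in $\xi'$. On the sphere, $|P|\le1$ everywhere and $P\ge1-2K^{-2r}$ within angle $r/n$ of $\pm v$. In particular $|H|\le1$ on $\mathbb R^r$.

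By Step 1, $h(K^2\omega)/\omega^{2n}$ is an entire function of $\omega^2$. So $H$ is entire and vanishes on $E$. For $\zeta\in\mathbb C^r$ we have $|\operatorname{Im}(\sum_j\zeta_j^2)^{1/2}|\le\|\operatorname{Im}\zeta\|$. Hence $H$ is the Fourier transform of a generalized function supported in the ball of radius $8K^2n\le R$.

Define $\mu\in L^2(\mathbb R^r)$ by

$$\hat\mu(\xi)=H(\xi)\,\hat G(\xi_1)\,\hat\varphi(\xi').$$

Then $\mu$ is real and even in $z'$, and $\hat\mu=0$ on $E$. It is supported where $\|z'\|\le2R$ and $|z_1|\le2+8K_0n+R$.

*Step 5: the multiplier changes little.* Let $e(z)=\mu(z)-G(z_1)\varphi(z')$, so that $\hat e=(H-1)\hat G\hat\varphi$. We bound $\hat e$ on three regions, using $|H-1|\le2$ on the first two.

- Where $|\xi_1|\le1/K$, (4) with $j=r$ gives $|\hat G|\le(3K_0/K)^{2r}|\hat G_0|$.
- Where $\|\xi'\|\ge r/(Kn)$, the $L^2$ norm of $\hat\varphi$ is at most $(C/K)^{2r}\|\hat\varphi_0\|_2$, by (7) and (8).
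- Elsewhere, $\xi$ is within angle $r/n$ of $\pm v$ and $K^2\|\xi\|\ge K$. So $|H-1|\le2K^{-2r}+(2/K)^{2r}$ by (4).

Together these give

$$\|e\|_2\le(C/K)^{2r}\|\varphi_0\|_2.$$

For $\|z_1e\|_2$ a crude bound suffices. As $\xi_1$ varies with $\xi'$ fixed, the point $\xi/\|\xi\|$ moves along a great circle with speed $\|\xi'\|/\|\xi\|^2$. Bernstein's inequality, (5), and (4) with $j=1$ give

$$|\partial_1H|\le18K^2+\frac{2n\|\xi'\|}{\|\xi\|^2}\,h(K^2\|\xi\|)\le18K^2+18K^4n\|\xi'\|.$$

By Plancherel's theorem, (6) and (9),

$$\|z_1e\|_2\le C\big(K^2\|\varphi\|_2+K^4n\|\nabla\varphi\|_2\big)\le CK^2r\,\|\varphi_0\|_2.$$

Now (3) and (9) yield

$$\|e\|_1^2\le2\pi\,(4K)^{r-1}\,(C/K)^{2r}\,CK^2r\le C^rK^{1-r}\le(C^2/K)^{r/2},$$

where the last step uses $r\ge2$. Fix an absolute $K$ large enough that $\|e\|_1\le1/40$ and, by (7), $\int\varphi\ge0.9$.

By (6), $\mu$ is within $1/20$ of $G_0(z_1)\varphi(z')$ in $L^1$. Its positive part therefore has mass at least $0.85$, of which at most $0.05$ lies outside $\{1\le z_1\le2\}$. The same holds for its negative part and $\{-2\le z_1\le-1\}$. The two parts have equal mass, because $0\in E$. Dividing them by this mass gives $\mu_+$ and $\mu_-$. $\square$

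## 4 General Algorithm for Low-Rank Data

All of our upper bounds are attained by one minimum-distance rule. It finds a distribution that explains the observed marginals and minimizes the risk under that distribution. For $k\ge2$ it needs neither the subspace nor its dimension. Below, $\mathcal D_S$ is the law of $(x_S,y)$ under $\mathcal D$, and $W_1$ is the Wasserstein distance.

---

**Algorithm 1** Learning by matching marginals

**Input:** loss $\ell$, budget $k$, and $m\ge\binom dk$ examples. Set $V_0=\mathbb R^d$ if $k\ge2$, and $V_0=V$ if $k=1$.

1. Divide the examples as evenly as possible among the sets $S\subseteq[d]$ of size $k$.
2. For each $S$, read $(x_S,y)$ from its examples, and let $\nu_S$ be their empirical distribution.
3. Choose $\mathcal D'\in\mathcal P(V_0)$ to minimize $\max_SW_1(\mathcal D'_S,\nu_S)$.
4. Return a minimizer $\hat w$ of $L_{\mathcal D'}$ over $\|w\|\le2$.

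---

Let $\operatorname{err}(V)=\limsup_{m\to\infty}\sup_{\mathcal D\in\mathcal P(V)}\mathbb E\,\Delta_{\mathcal D}(\hat w)$ for this algorithm, so that $\varepsilon_k(V)\le\operatorname{err}(V)$. The following guarantee is proved in Appendix B.

**Theorem 9.** *For the absolute and hinge losses:*

*(a) every $V$ satisfies $\operatorname{err}(V)\le C/t_k(V)$;*

*(b) with probability at least $1-1/d$, a random $V$ satisfies $\operatorname{err}(V)\le C/(k\ln(2d/r))$.*

Part (a) completes the proof of Theorem 2. To apply it to a typical subspace, we need the following estimate, proved in Appendix A.

**Lemma 10.** *If $k\ln(d/k)\ge2r$, then almost every $V$ satisfies $t_k(V)\ge\frac{r-k}8\big(\frac d{2k}\big)^{k/(r-k)}$.*

Since $r-k\ge re^{-r/(r-k)}$, this gives the upper bound in Theorem 4.

*Proof of Theorem 5.* Put $\Lambda=k\ln(d/k)$, so that $\Phi=r(e^{\Lambda/(r-k)}-1)$. The hypotheses give $r/(r-k)\le2$ and $\Lambda\ge k$.

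If $r\le\Lambda/2$, then $\Phi$ is within a factor $2$ of $re^{\Lambda/(r-k)}$, and both bounds follow from Theorem 4.

If $r>\Lambda/2$, then $\Lambda/(r-k)\le4$, so $\Phi=\Theta(\Lambda)$. The upper bound follows from Theorem 9(b), because $d/r\ge\sqrt d$. For the lower bound, take any subspace $V'\subseteq V$ of dimension $r'=\min\{r,\lceil2\Lambda\rceil\}$. Then $r'\ge2k$ and $\Lambda/2\le r'\le3\Lambda$. Theorem 4 gives

$$\varepsilon_k(V)\ge\varepsilon_k(V')\ge\frac{e^{-2\Lambda/r'}}{Cr'}\ge\frac1{C\Lambda}.\qquad\square$$

## 5 Conclusions and Future Work

Low rank helps well before the observed attributes determine an example. For every subspace, the precision limit of the absolute and hinge losses is the reciprocal of the blind degree, up to a factor of order $r$. For random subspaces with $2k\le r\le\sqrt d$, we have found it up to absolute constants.

Two quantitative gaps remain. We do not know the best factor in place of $r$ in Theorem 2. It cannot be constant: for $k=1$ and $d=r^2$ with $r\ge3$, counting cubic forms gives $t\le3$, while Theorem 5 gives a limit of order $1/\log r$. We also do not know whether, for $k\ge r/2$, every subspace in general position attains the rate $d^{-k/(r-k)}$.

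Our results concern linear predictors, exactly low-rank data and unlimited samples. The sample size and running time needed to approach these limits, and their stability when the data are only near a subspace, are left for future work.

## A Proofs

### A.1 Proof of Lemma 10

Put $c=r-k$ and $\beta=\lfloor\log_2(d/k)\rfloor$. The hypothesis gives $2^{k\beta}\ge(d/2k)^k\ge4^r/2^k\ge4^c$. So $l=\lfloor k\beta/c\rfloor-2$ is nonnegative, and

$$D:=c\,2^l\ge\frac c8\Big(\frac d{2k}\Big)^{k/c}.$$

We show that $t_k(V)\ge D$ for almost every $V$.

*Step 1: there are $(l+2)c$ vectors in $\mathbb R^c$ such that no nonzero polynomial of degree less than $D$ vanishes on all their subset sums.*

Take the $lc$ vectors $2^ie_j$, with $0\le i<l$ and $1\le j\le c$. Their subset sums form the grid $\Gamma=\{0,\dots,2^l-1\}^c$. Add the vectors $\eta b_1,\dots,\eta b_{2c}$, where any $c$ of the $b_i$ are linearly independent.

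Suppose that for every $\eta>0$ some polynomial $Q_\eta$ of degree less than $D$, with coefficient norm $1$, vanishes on all the subset sums. Along a sequence $\eta\to0$, these converge to a polynomial $Q\ne0$. For $g\in\Gamma$ and $S\subseteq[2c]$,

$$0=\eta^{-|S|}\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,Q_\eta\Big(g+\eta\sum_{i\in S'}b_i\Big)\ \longrightarrow\ \Big(\prod_{i\in S}\partial_{b_i}\Big)Q(g).$$

For $j\le c$, the operators with $|S|=j$ span all partial derivatives of order $j$. This follows by induction on $j$, since the $b_i$ with $i\notin S$ still span $\mathbb R^c$. So $Q$ vanishes with multiplicity at least $c$ at every point of $\Gamma$.

The Schwartz–Zippel lemma with multiplicities [7] states that the multiplicities of a nonzero polynomial $Q$ on a grid $X^c$ sum to at most $|X|^{c-1}\deg Q$. It gives $\deg Q\ge c\,2^l=D$, a contradiction.

*Step 2: one good configuration.* Since $(l+2)c\le k\beta$, we can split these vectors into $k$ groups of at most $\beta$ each. Let $B_i$ be the set of subset sums of group $i$, so that $|B_i|\le d/k$. Form a $d\times r$ matrix with the rows

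$$(e_i,b)\in\mathbb R^k\times\mathbb R^c,\qquad1\le i\le k,\quad b\in B_i,$$

and fill any remaining rows arbitrarily.

Suppose that a polynomial $P$ of degree less than $D$ vanishes on the span of every $k$ rows. Then $P(\lambda,\sum_i\lambda_ib^{(i)})=0$ for all $\lambda\in\mathbb R^k$ and all choices $b^{(i)}\in B_i$. At $\lambda=(1,\dots,1)$, evaluation at the points $\sum_i\lambda_ib^{(i)}$ is injective on polynomials of degree less than $D$, by Step 1. It remains injective for nearby $\lambda$. Hence $P(\lambda,\cdot)=0$ for an open set of $\lambda$, and $P=0$.

*Step 3: almost every configuration is good.* For a $d\times r$ matrix $A$ with rows $\alpha_i$, consider the linear map that sends a polynomial $P$ of degree less than $D$ to the list of polynomials $\lambda\mapsto P(\sum_{i\in S}\lambda_i\alpha_i)$, for $|S|=k$. Its matrix has entries that are polynomials in $A$. By Step 2 some maximal minor is not identically zero, so the map is injective for almost every $A$.

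If $A$ has rank $r$ and column space $V$, the isomorphism $A(A^\top A)^{-1}:\mathbb R^r\to V$ takes $\alpha_i$ to $a_i$. Injectivity then says that $t_k(V)\ge D$. $\square$

### A.2 Proof of Theorem 6

*The case $k<r/2$.* Let $V=\{(f(1),\dots,f(d)):f\text{ a polynomial of degree}<r\}$. By interpolation, $V$ is in general position. Let $V'\subseteq V$ correspond to $\deg f\le2k$, and take the vectors $a_i$ with respect to $V'$. For $\xi\in V'$, define the Hankel matrix

$$\mathsf H(\xi)_{jl}=\xi^\top\big(1^{j+l},\dots,d^{\,j+l}\big),\qquad0\le j,l\le k.$$

The map $\mathsf H$ is a linear bijection from $V'$ to the $(k+1)\times(k+1)$ Hankel matrices, so $\det\mathsf H$ is a nonzero form of degree $k+1$. Each matrix $\mathsf H(a_i)=(i^{j+l})_{j,l}$ has rank one. So $\det\mathsf H$ vanishes on the span of any $k$ of the $a_i$. By Theorem 2,

$$\varepsilon_k(V)\ge\varepsilon_k(V')\ge\frac1{C(2k+1)(k+1)}.$$

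*The case $k\ge r/2$.* We use two classical facts about the complex projective space $\mathbb P^{r-1}$.

- Bézout's inequality [12]: the common zero set of any family of forms of degree at most $t$ has at most $t^{r-1}$ irreducible components.
- Palatini's lemma [18, Chapter 1]: if an irreducible variety $Y$ of positive dimension lies in no hyperplane, then the closure of the union of the spans of $k$ points of $Y$ has dimension at least $\min\{2k-1,r-1\}$.

Let $q$ be a nonzero form of degree $t$ that vanishes on $E$. It also vanishes on the complex span of any $k$ of the $a_i$. Let $X\subseteq V\otimes\mathbb C$ be the common zero set of all polynomials of degree at most $t$ that vanish on the lines $\mathbb Ca_1,\dots,\mathbb Ca_d$. The homogeneous components of such polynomials also vanish on these lines, so $X$ is a cone defined by forms of degree at most $t$.

The polynomial $q(z_1+\dots+z_k)$ has degree at most $t$ in each vector $z_j$, and it vanishes when every $z_j$ lies on one of the lines. Extending one argument at a time, we see that it vanishes on $X^k$.

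Suppose that $d>(r-1)t^{r-1}$. By Bézout's inequality, some irreducible component $Y$ of the projectivization of $X$ contains $r$ of the points $a_i$. By general position, $Y$ lies in no hyperplane, and so it has positive dimension. Since $2k-1\ge r-1$, Palatini's lemma shows that the spans of $k$ points of $Y$ are dense. This forces $q=0$, a contradiction.

Therefore $t\ge(d/(r-1))^{1/(r-1)}\ge\frac12d^{1/(r-1)}$, and Theorem 2 finishes the proof. $\square$

## B Analysis of Algorithm 1

Call a function on the unit ball of $V$ *$j$-local* if it is a finite sum of continuous functions, each depending on at most $j$ attributes. The product of an $i$-local and a $j$-local function is $(i+j)$-local. Theorem 9 rests on three lemmas.

**Lemma 11.** *Let $\ell$ be any of the three losses. Suppose that for all $\|w\|\le2$ and all labels $y$, the function $x\mapsto\ell(w^\top x,y)$ is uniformly within $\epsilon$ of a $k$-local function. Then $\operatorname{err}(V)\le4\epsilon$.*

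*Proof.* Put $\rho(\mathcal D,\mathcal D')=\max_SW_1(\mathcal D_S,\mathcal D'_S)$. Let $\omega(\eta)$ be the supremum of $|L_{\mathcal D}(w)-L_{\mathcal D'}(w)|$ over $\|w\|\le2$, $\mathcal D\in\mathcal P(V)$ and $\mathcal D'\in\mathcal P(V_0)$ with $\rho(\mathcal D,\mathcal D')\le\eta$. Both sets of distributions are weakly compact, and $\rho$ and the risk are continuous. Hence $\omega$ is bounded and $\omega(\eta)\to\omega(0)$ as $\eta\to0$.

Suppose $\rho(\mathcal D,\mathcal D')=0$. Then $\mathcal D'\in\mathcal P(V)$. For $k=1$ this holds by the choice of $V_0$, and for $k\ge2$ it holds because the two distributions have the same matrix $\mathbb E\,xx^\top$. The labels have the same law, and for almost every $y$ the two conditional laws of $x$ have the same marginals on every $k$ attributes. They therefore agree on $k$-local functions, which gives $\omega(0)\le2\epsilon$.

The distribution chosen by the algorithm satisfies $\rho(\mathcal D,\mathcal D')\le2\max_SW_1(\mathcal D_S,\nu_S)$. On a compact domain, the right side tends to $0$ in expectation, uniformly in $\mathcal D$. Since $\Delta_{\mathcal D}(\hat w)\le2\omega(\rho(\mathcal D,\mathcal D'))$, the lemma follows. $\square$

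The next lemma is the classical duality for ridge polynomials [15].

**Lemma 12.** *Every polynomial on $V$ of degree less than $t_k(V)$ is $k$-local.*

*Proof.* Let $j<t$. For $\xi\in E$, the power $(\xi^\top x)^j$ depends on at most $k$ attributes. Suppose these powers do not span the forms of degree $j$. Then some nonzero linear functional $\Psi$ on these forms annihilates all of them, and $\xi\mapsto\Psi\big((\xi^\top\cdot)^j\big)$ is a form of degree $j$ that vanishes on $E$. It is nonzero, because the powers with $\xi\in V$ do span. This contradicts the definition of $t$. $\square$

On a random subspace, one attribute also suffices to approximate powers of degree up to about $\log(d/r)$, even when they cannot be represented exactly.

**Lemma 13.** *Let $A$ be a $d\times r$ standard Gaussian matrix with rows $g_i$. Suppose that $\kappa=d/r$ exceeds a large absolute constant, and put $J=\lfloor(\ln\kappa)/1000\rfloor$. There are continuous functions $\psi_1,\dots,\psi_J$ on $\mathbb R^2$ such that the following holds with probability at least $1-1/d$. The singular values of $A$ lie in $[\sqrt d/2,\,2\sqrt d]$, and*

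$$\Big|\frac1d\sum_{i=1}^d\psi_j(g_i^\top v,\,g_i^\top u)-(v^\top u)^j\Big|\le\kappa^{-1/5}\qquad\text{for all }1\le j\le J,\ \|v\|=1,\ \|u\|\le1.$$

*Proof.* The singular values are within $\sqrt r+s$ of $\sqrt d$ with probability at least $1-2e^{-s^2/2}$ [20]. Taking $s=\sqrt d/4$, the first claim fails with probability at most $2e^{-d/32}$.

Let $Z$ be standard normal, and let $\mathrm{He}_j(a)=\mathbb E(a+iZ)^j$ be the Hermite polynomial. Since $\|Z\|_{L^j}\le\sqrt j$, we have $|\mathrm{He}_j(a)|\le(|a|+\sqrt j)^j$. For a standard Gaussian vector $g$, put

$$Y=\mathrm{He}_j(g^\top v)\,(g^\top u)^j/j!.$$

Gaussian integration by parts gives $\mathbb EY=(v^\top u)^j$. Hölder's inequality gives

$$\|Y\|_{L^2}\le(3\sqrt j)^j(2\sqrt j)^j/j!\le(6e)^j\le\kappa^{1/100}.$$

Let $\bar a$ denote $a$ clipped to $[-\tau,\tau]$, where $\tau=2\sqrt{\ln\kappa}$, and define $\psi_j(a,b)=\mathrm{He}_j(\bar a)\,\bar b^{\,j}/j!$. Then

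$$|\psi_j|\le(2\tau^2)^j/j!\le(8e\ln\kappa/j)^j\le(8000e)^{(\ln\kappa)/1000}\le\kappa^{1/100}.$$

Since $\mathrm{He}_j'=j\,\mathrm{He}_{j-1}$, the same estimate shows that $\psi_j$ is $J\kappa^{1/100}$-Lipschitz in each argument. Clipping occurs with probability at most $4\kappa^{-2}$. By Cauchy–Schwarz, it changes the mean of $Y$ by at most $4\kappa^{-0.99}$.

Take $(1/\kappa)$-nets of the sphere and the ball, with at most $(3\kappa)^{2r}$ pairs $(v,u)$ in all. By Hoeffding's inequality, all the averages at these pairs are within $\kappa^{-0.24}$ of their means, except with probability

$$2J(3\kappa)^{2r}e^{-r\sqrt\kappa/2}\le e^{-\sqrt d/4}.$$

On the singular value event, $\frac1d\sum_i|g_i^\top z|\le2\|z\|$ for all $z$. So moving to the nearest pair of the nets changes an average by at most $4J\kappa^{-0.99}$, and changes $(v^\top u)^j$ by at most $2J/\kappa$. For large $\kappa$, the errors sum to at most $\kappa^{-1/5}$ and the failure probabilities sum to at most $1/d$. $\square$

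*Proof of Theorem 9.* By Jackson's theorem, a $1$-Lipschitz function on $[-1,1]$ is uniformly within $C/n$ of a polynomial of degree less than $n$. Both losses are $1$-Lipschitz in the prediction, and $|w^\top x|\le2$. Part (a) now follows from Lemmas 11 and 12.

For part (b), if $\kappa=d/r$ is at most an absolute constant, use part (a) and $t>k$. Otherwise let $V$ be the column space of $A$, and assume the event of Lemma 13, with $J\ge1$.

Each $x$ in the unit ball of $V$ equals $2Au/\sqrt d$ for a unique $u$, and $\|u\|\le1$. Thus $g_i^\top u$ is a multiple of the attribute $x_i$. For fixed $w$ we can write $w^\top x=\lambda s$, where $s=v^\top u$, $\|v\|=1$ and $0\le\lambda\le8$. Note that $s$ is a linear function of $x$.

Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kinds. The absolute values of the coefficients of each sum to at most $3^j$. By Lemma 13, for $0\le j\le J$,

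$$T_j(s)=\tilde T_j(x)+e_j(x),\qquad|e_j|\le3^J\kappa^{-1/5}\le e^{-20J},$$

where $\tilde T_j$ is $1$-local and $|\tilde T_j|\le2$. The error $e_j$ is itself $J$-local, because $T_j(s)$ is a polynomial of degree at most $J$ in $x$. We can therefore keep low-order error terms exactly and discard only products of many errors, in the spirit of [19].

Let $n<\lceil k/2\rceil J$, and write $n=aJ+b$ with $0\le b<J$. With $U_{-1}=0$, the Chebyshev recurrence gives

$$T_n=T_b\,U_a(T_J)-T_{J-b}\,U_{a-1}(T_J).$$

So $T_n(s)$ is a linear combination of products of at most $\lceil k/2\rceil$ factors $T_j(s)$ with $j\le J$. The absolute values of its coefficients sum to at most $3^k$.

Replace each factor by $\tilde T_j+e_j$, expand, and keep the terms with at most $k/(2J)$ error factors. Each kept term is $k$-local, since its error factors use at most $\lfloor k/2\rfloor$ attributes and its other factors use at most $\lceil k/2\rceil$. A discarded term has $i\ge\max\{1,k/(2J)\}$ error factors, whose product is at most $e^{-20Ji}\le e^{-10J-5k}$ in absolute value. The discarded terms of one product thus total at most $3^ke^{-10J-5k}$. Hence $T_n(s)$ is within

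$$9^ke^{-10J-5k}\le e^{-2J-2k}\le(kJ)^{-2}$$

of a $k$-local function.

Finally, by Jackson's theorem, $s\mapsto\ell(\lambda s,y)$ is within $C/(kJ)$ on $[-1,1]$ of a polynomial of degree less than $\lceil k/2\rceil J$. This polynomial is bounded by $C$, and hence so are its at most $kJ$ Chebyshev coefficients. Replacing each $T_n(s)$ by its $k$-local approximation adds an error of at most $C/(kJ)$. Since $J\ge\ln(2d/r)/C$, Lemma 11 completes the proof. $\square$
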